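# A Square-Root Law for ON-OFF Privacy on Sparse Random Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ON-OFF privacy problem, a user follows a Markov chain on $N$ sources and downloads from a single server, which must learn nothing about the requests made while privacy was ON. We consider privacy that is ON at time $0$ and OFF afterwards. For two sources, one scheme is known to be optimal at all times. We show that many sources behave differently. Let each source recommend a fixed number $d\ge2$ of successors, given by independent uniform permutations and followed with fixed positive probabilities. Let $\rho_t$ be the expected fraction of the sources downloaded at time $t$. With high probability as $N\to\infty$, any single $\rho_t$ can be brought exponentially close in $t$ to $1/N$, but the best decay that one scheme can guarantee uniformly in $N$ is $t^{-2+o(1)}$. For equally likely successors we determine the entire infinite-horizon rate region up to a polylogarithmic factor. It is described by $\rho_t\le d\rho_{t-1}$ and $\log_d(1/\rho_t)\le\sum_{s<t}\sqrt{\rho_s}$. Finally, every Markov chain has a scheme within a factor $\sqrt N$ of the best rate at all times simultaneously, and this is tight in the worst case up to a polylogarithmic factor.

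## I. Introduction

### A. Motivation

When requests are correlated, switching privacy OFF does not end its cost, because later requests still carry information about the private one. Naim, Ye and El Rouayheb [1] formalized this problem and solved it for two sources with transition probabilities $\alpha$ and $\beta$. The optimal download $t$ steps after the switch is $1+|1-\alpha-\beta|^t$ messages. Thus a single scheme is optimal at every time, and the cost of privacy fades as fast as the correlation does.

The applications behind the model, such as following video recommendations, involve many sources, each leading to a few others. We ask whether these two conclusions survive there. For typical chains of this kind neither does. A small query tells the server so much about the user's path that the chain almost stops forgetting where it started. We determine the resulting trade-off between present and future download.

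### B. Example

Let the sources be the $n+1$ directions, the $n^2+n$ lines and the $n^2$ points of an affine plane of order $n$. They may be thought of as topics, channels and videos. The private request $X_0$ is a uniform direction, $X_1$ is a uniform line with that direction, and $X_2$ is a uniform point on that line.

The point $X_2$ is independent of $X_0$. A user who downloads all lines at $t=1$ can therefore ask for $X_2$ alone at $t=2$.

At $t=1$ it is necessary and sufficient to download one line of each direction. Suppose the user does exactly this. Given the queries so far and $X_0$, the point $X_2$ is uniform on one of these $n+1$ lines. To hide which one, the next query must contain each point of their union with probability at least $1/n$. The union has at least $n(n+1)/2$ points, which gives Table I.

| Scheme | Download at $t=1$ | Download at $t=2$ |
|---|---|---|
| All lines, then $X_2$ | $n^2+n$ | $1$ |
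| Any scheme optimal at $t=1$ | $n+1$ | at least $(n+1)/2$ |

*Table I: No scheme is optimal at both times.*

### C. Setup & Contributions

We study recommendation chains, in which every source has $d$ random successors. Our results are as follows.

1. For any fixed positive probabilities of following the recommendations, the optimal decay exponent of the download, uniformly in $N$, is $2$ (Theorem 1).
2. For equal probabilities, a closed formula gives the whole rate region up to a polylogarithmic factor (Theorem 2).
3. Over all Markov chains, the worst-case loss from serving all times with one scheme is $\sqrt N$, up to a polylogarithmic factor (Theorem 3).

The square root has a simple origin. Among $\rho N$ downloaded sources, a typical one shares a descendant at depth $j$ with another once $\rho d^{2j}\approx1$. A scheme can steer such a pair to that descendant with probability $d^{-j}\approx\sqrt\rho$. Our converse shows that no scheme does substantially better.

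### D. Related Work

The closest work is by Ye, Naim and El Rouayheb [2]. They give an inner bound for general $N$ and outer bounds that include $1/R_t\ge\sum_y\max_uP^t(u,y)$, and they leave tight bounds for $N>2$ open. By Theorem 3, on some chains every scheme misses this explicit outer bound by a factor $N^{1/2-o(1)}$ at some time. Variants that protect future requests or use several servers appear in [3], [4]. Erasure mechanisms [5], [6] correspond to downloading either everything or one message. On our chains they save nothing before time $\log_dN$.

The problem at a single time amounts to coupling many distributions so that they take few distinct values; see [7], [8]. Lemma 2 uses the shared rejection sampling of [9]; see also [10]. The rule that turns a sequence of posteriors into a scheme follows the idea of strong stationary duality [11], and our particles form grand couplings as in [12]. Step-by-step couplings are known to be slower than mixing for some chains [13], [14]. Such results do not bound ON-OFF schemes, whose queries need not determine $X_t$ even when $X_0$ is known.

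## II. Problem Formulation and Notations

We use the model of [1], starting at time $0$ as in [2]. Write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. At each time $t\ge0$, each of $N$ sources produces a fresh, independent, uniform $L$-bit message. The requests $X_t\in[N]$ form a Markov chain with known transition matrix $P$. The query $Q_t$ is a function of $X_{[0:t]}$ and local randomness. The server's answer has a length determined by $Q_t$, with mean $\ell_t$, and the rate is $R_t=L/\ell_t$. There are two constraints.

1. *Decodability:* the user recovers the current message of source $X_t$ with zero error.
2. *Privacy:* $I(X_0;Q_{[0:t]})=0$ for all $t$.

Replacing a query by the set of messages that its answer determines preserves both constraints and does not increase the download [2, Sec. IV]. Hence we take $Q_t\subseteq[N]$ with $X_t\in Q_t$. The *download fraction* of a scheme is
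$$\rho_t=\frac{\mathbb E|Q_t|}{N}=\frac1{NR_t}.$$
A sequence is *achievable* if it bounds the download fractions of some scheme at all times. We write $\rho_t^*$ for the infimum of $\rho_t$ over all schemes.

**Definition 1.** Fix $d\ge2$ and a probability vector $p=(p_1,\dots,p_d)$ with positive entries. Let $\sigma_1,\dots,\sigma_d$ be independent uniform permutations of $[N]$, known to both parties. The *recommendation chain* starts from a uniform $X_0$ and moves from $x$ to $\sigma_i(x)$ with probability $p_i$.

This chain is doubly stochastic, and every scheme for it has $\rho_0=1$. "With high probability" refers to the permutations, as $N\to\infty$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $p$, and on $\epsilon$ or $\mathcal W$ where these appear. A quantity is *polylogarithmic* if it is at most $(\ln N)^c$.

| Symbol | Definition |
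|---|---|
| $xv$ | source reached from $x$ by following the word $v$ over $[d]$ |
| $p(v)$ | product of the probabilities of the letters of $v$ |
| $\bar p$, $\underline p$ | largest and smallest $p_i$ |
| $\lambda(x)$ | $\ln(e/x)$ |

*Table II: Notation.*

## III. Main Results

**Theorem 1 (inverse-square law).** *Fix $d$ and $p$. With high probability, the recommendation chain has the following properties.*

*(a) For every $t$, $\rho_t^*\le 1/N+Ce^{-t/C}$.*

*(b) Every scheme satisfies, for every $t$,*
$$\ln\frac1{\rho_t}\le C\sum_{s<t}\sqrt{\rho_s}\,\lambda(\rho_s)^c.\tag{1}$$
*Consequently, for all $\epsilon,B>0$ there is a $T$, independent of $N$, such that for $N\ge T^{2+\epsilon}$ no scheme has $\rho_t\le B(1/N+t^{-2-\epsilon})$ for all $1\le t\le T$.*

*(c) For every $\epsilon>0$, one scheme has $\rho_t\le1/N+Ct^{-2+\epsilon}$ for all $t\ge1$.*

The exponent $2$ depends on neither $d$ nor $p$. It concerns guarantees that are uniform in $N$: a user who first downloads everything for $O(\ln N)$ steps can do better afterwards. The next theorem describes all such trade-offs.

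Call a sequence *admissible* if $\rho_0=1$ and, for all $t\ge1$,
$$\frac1N\le\rho_t\le\min\{1,d\rho_{t-1}\},\tag{2}$$
$$\log_d\frac1{\rho_t}\le\sum_{s=0}^{t-1}\sqrt{\rho_s}.\tag{3}$$

**Theorem 2 (rate region).** *Fix $d\ge2$ and let $p$ be uniform. There is a polylogarithmic $K$ such that, with high probability:*

*(a) if $(\rho_t)$ is admissible, then $(K\rho_t)$ is achievable;*

*(b) if $(\rho_t)$ is achievable, then some admissible $(\hat\rho_t)$ has $\hat\rho_t\le K\rho_t$ for all $t$.*

For an illustration, ignore polylogarithmic factors. After $\frac12\log_dN$ full downloads the user can drop to $\sqrt N$ messages. If that budget is never exceeded again, any further polynomial saving takes $N^{1/4}$ more steps. Another $\frac12\log_dN$ full downloads would instead have brought the cost down to one message.

Let $G=\inf\sup_t\rho_t/\rho_t^*$, with the infimum over all schemes. For two sources, $G=1$ by [1].

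**Theorem 3 (one scheme for all times).** *Every Markov chain on $N$ sources has $G\le\sqrt N$. For fixed $d$ and uniform $p$, the recommendation chain has $G\ge\sqrt N/(\ln N)^c$ with high probability.*

The randomness of the chain enters only through the next proposition, proved in Appendix C.

**Proposition 1.** *With high probability, the following hold.*

**(P1)** *For all $x,y$ and $\underline p^2/N\le\theta\le1$, at most $C\lambda(\theta)^c$ pairs of possibly empty words $(v,v')$ satisfy $xv=yv'$ and $p(v)p(v')\ge\theta$ and do not end in the same letter.*

**(P2)** *Let $1\le j\le J$ and $\theta=\bar p^J\ge N^{-1/2}$. Let $\xi$ be any nonnegative integer vector on $[N]$, with sum $k$ and support $S$. Put*
$$Z_1=\{xv:x\in S,\ |v|<j,\ p(v)\ge\underline p\theta\},\qquad Z_2=\{z:(\xi P^{j-1})(z)\ge\theta\}.$$
*Then at most $CJ^3k\bigl(1+|S|/(\theta^2N)\bigr)$ sources can be written as $z_1i_1=z_2i_2$ with $z_1\in Z_1$, $z_2\in Z_2$ and letters $i_1\ne i_2$.*

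**(P3)** *For a constant $n_0$, every row vector $f$ with zero sum satisfies $\|fP^{n_0}\|_2\le\frac12\|f\|_2$.*

For uniform $p$, it follows that there is a polylogarithmic $\Lambda$ with
$$P^n(x,y)\le\Lambda\,(d^{-n}+1/N)\qquad\text{for all }n,x,y.\tag{4}$$
For $d^n\le N$ this is (P1) with $v'$ empty. For larger $n$, note that the largest entry of $P^n$ does not increase with $n$.

Section IV gives the schemes, and Appendix A proves the converses.

## IV. Achievability of Theorems 1–3

### A. ON-OFF Privacy Scheme

We first design the server's posteriors and then derive the queries. A *plan* is a random history $f$ that is extended at each time in one of finitely many ways. Each history has a probability $\pi(f)$ and a stochastic matrix $M^f$, whose rows are indexed by the possible values of $X_0$. Write $M_t$ for the matrix at time $t$. We require
$$M_0(u,x)=\mathbf 1\{u=x\},\qquad\mathbb E[M_{t+1}\mid\text{history at time }t]=M_tP.\tag{5}$$

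The user executes a plan by extending the history $f$ at time $t$ to $f'$ with probability
$$\frac{\pi(f')\,M^{f'}(X_0,X_{t+1})}{\pi(f)\,(M^fP)(X_0,X_{t+1})}.\tag{6}$$
These numbers sum to one by (5). The query $Q_t$ is the set of nonzero columns of $M_t$, and we write $|M_t|$ for its size.

**Lemma 1.** *This scheme is private and decodable, and its history has law $\pi$.*

We build plans from three operations.

*Idling* sets $M_{t+1}=M_tP$. For a recommendation chain it multiplies $|M_t|$ by at most $d$.

*Collapsing* replaces $M_tP$ by a random map with that mean. A *map* is a stochastic matrix with entries $0$ and $1$.

**Lemma 2.** *Let $M$ be an $N\times N$ stochastic matrix and $\omega=\sum_y\max_uM(u,y)$. There is a random map $F$ with $\mathbb EF=M$ and $\mathbb E|F|\le\omega\,(2+\ln(N/\omega))$.*

*Proof.* Let $m(y)=\max_uM(u,y)$. Draw independent pairs $(Y_l,U_l)$, with $Y_l\sim m/\omega$ and $U_l$ uniform on $[0,m(Y_l)]$. Send $u$ to the first $Y_l$ with $U_l\le M(u,Y_l)$. This point has law $M(u,\cdot)$, and each trial succeeds with probability $1/\omega$. Hence $\mathbb E|F|\le n+Ne^{-n/\omega}$ for every $n$. Take $n=\lceil\omega\ln(N/\omega)\rceil$. ∎

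*Moving* applies to a map. We regard its nonzero columns as *particles*, each carrying the rows sent to it. A move of length $r$ idles for $r-1$ steps and then advances each particle along a random word with law $p^{\otimes r}$. The words of different particles may be coupled arbitrarily, and (5) holds. With $k$ particles, the $l$-th step of the move costs at most $kd^l$ messages. *Tracking* means repeated moves of length one with independent letters, and costs at most $k$ messages per step.

The next lemma is proved in Appendix B.

**Lemma 3 (steering).** *Let $\mathcal W\subseteq[d]^b$ consist of $D$ words, each of probability $q$. Suppose there are $k\ge2$ particles at distinct sources, and put $\kappa=k/N$. Let $r\ge0$ satisfy $\kappa d^r\le1$, with $r=0$ unless $p$ is uniform. Let $j\ge0$ be the largest integer with $q^{2j}\ge\kappa d^r$, and let $n\ge n_0\lceil\log_2(8/\kappa)\rceil$.*

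*There is a round consisting, in order, of $n$ moves of length one, one of length $r$, $j$ of length $b$ and one of length one, after which the expected number of occupied sources is at most $(1-\gamma)k$, where*
$$\gamma=\frac{(Dq)^{2j}\sqrt{\kappa d^r}}{C\lambda(\kappa)^c}.$$

Particles at the same source are fused at the end of each round.

### B. Privacy

We prove Lemma 1 by showing that
$$\Pr(\text{history}=f,\ X_t=x\mid X_0=u)=\pi(f)M^f(u,x).\tag{7}$$
This holds at $t=0$. If it holds at time $t$, the Markov property gives $\Pr(f,X_{t+1}=y\mid X_0=u)=\pi(f)(M^fP)(u,y)$. Multiplying by (6) gives (7) at time $t+1$.

Summing (7) over $x$ shows that the history has law $\pi$ for every $u$. The queries are functions of the history, so privacy holds. Equation (7) also shows that $X_t\in Q_t$ almost surely. ∎

### C. Rate

**Proof of Theorem 1(a).** Let $\varepsilon=2^{-\lfloor t/n_0\rfloor}$. By (P3), $|P^t(u,y)-1/N|\le\varepsilon$. Idle until time $t$ and collapse there.

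If $\varepsilon\ge N^{-2}$, then $\omega\le2N\sqrt\varepsilon$ in Lemma 2, so the cost is at most $2\sqrt{N\omega}\le3N\varepsilon^{1/4}$. Otherwise, use a uniformly chosen constant map with probability $1-N\varepsilon$, and a random map with the residual mean with probability $N\varepsilon$. The cost is then at most $1+N^2\varepsilon\le1+N\sqrt\varepsilon$. ∎

**Proof of Theorem 1(c).** Assume $\epsilon<1$ and put $\zeta=\epsilon/16$. Choose $b$ with $(b+1)^{-d}\ge\bar p^{\zeta b}$, and let $\mathcal W$ be a most probable type class in $[d]^b$. Then $Dq\ge(b+1)^{-d}\ge q^\zeta$. A round with $r=0$ and the least allowed $n$ therefore has $\gamma\ge\kappa^{1/2+2\zeta}/C$. It lasts at most $C\lambda(\kappa)$ steps and costs at most $d^bk$ messages per step.

Starting from the $N$ particles of $M_0$, run such rounds until one particle remains, and then track it.

Fix $t\ge2$ and let $k_*=\max\{1,Nt^{-2+\epsilon}\}$. A round that starts with more than $k_*$ particles lasts at most $C\ln t$ steps and has $\gamma\ge t^{-1+\epsilon/4}/C$. So the number $k_m$ of particles after $m$ rounds, which never increases, satisfies
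$$\mathbb E\bigl[k_m\mathbf 1\{k_m>k_*\}\bigr]\le N\exp(-mt^{-1+\epsilon/4}/C).$$
If the round in progress at time $t$ started with more than $k_*$ particles, then at least $t/(C\ln t)-1$ rounds are complete. Therefore
$$\mathbb E|M_t|\le1+d^bN\Bigl(t^{-2+\epsilon}+Ce^{-t^{\epsilon/4}/(C\ln t)}\Bigr)\le1+CNt^{-2+\epsilon}.\qquad∎$$

**Proof of Theorem 2(a).** Use Lemma 3 with $b=1$ and $\mathcal W=[d]$. Enlarge $\Lambda$ in (4) so that $\gamma\ge\sqrt{\kappa d^r}/\Lambda$. Choose an integer $B=O(\ln N)$ that bounds both $n_0\lceil\log_2(8/\kappa)\rceil+r$ and $j+1$ in every round. Put
$$n_1=\lceil\log_dN\rceil,\qquad z=\lceil\ln N\rceil,\qquad\delta=\frac1{d\,(4n_1B\Lambda\ln N)^2}.$$

Let $(\rho_t)$ be admissible. Call time $s$ *high* if $\rho_s\ge\delta$, and let $m(t)$ count the high times before $t$. At a high time, even a full download has fraction at most $\rho_s/\delta$.

A *valley* is a maximal interval of times that are not high. Its *weight* is the sum of $\sqrt{\rho_s}$ over it. The *final* valley, if there is one, is the first valley that has weight above $1/n_1$ or whose start $a$ has $m(a)\ge n_1$. The valleys before it are *regular*; if there is no final valley, all are regular.

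Every valley follows a high time, so there are fewer than $n_1$ regular valleys. They are finite because $\rho_s\ge1/N$. For $t$ in a regular or final valley with start $a$, condition (3) gives
$$\rho_t\ge d^{-m(a)-1}\qquad\text{whenever}\quad\sum_{a\le s<t}\sqrt{\rho_s}\le1/n_1.\tag{8}$$

*Step 1: the plan before the final valley.* Let $[a:a'-1]$ be a regular valley, let $\rho_{\min}$ be the least $\rho_s$ in it, and put $g=\lceil\log_d(\delta/\rho_{\min})\rceil\ge1$. Then $g\le m(a)$ by (8), and $g\le a'-a$ by (2).

At time $a$, use Lemma 2 to draw $d^{m(a)-g}$ conditionally independent, identically distributed maps with mean $M_{a-1}P$. Track them independently through time $a'-g$, and let $M_t$ be their average. At all other times before the final valley, idle. Condition (5) holds throughout.

*Step 2: the maps are small.* Let $a$ be the start of a regular or final valley. We claim that each entry of $M_{a-1}P$ has $L^z$ norm at most $n_1z\Lambda(d^{-m(a)}+1/N)$.

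We use an elementary bound. If $Y_1,\dots,Y_n$ are i.i.d. in $[0,y_0]$ with mean $\bar y$, then
$$\mathbb E\Bigl(\frac1n\sum_lY_l\Bigr)^z\le\Bigl(\bar y+\frac{zy_0}n\Bigr)^z.\tag{9}$$
To see this, expand the power and bound each repeated factor by $y_0$.

Fix $u,y$ and put $V_t=(M_tP^{a-t})(u,y)$ for $t<a$. Idling leaves $V_t$ unchanged, and $V_0\le\Lambda(d^{-m(a)}+1/N)$. Consider an earlier valley with parameters $a_1,a_1',g_1$. Given the history before it, $V_{a_1'-g_1}$ is an average of $d^{m(a_1)-g_1}$ i.i.d. variables with mean $V_{a_1-1}$. By (4), each is at most $\Lambda(d^{-(a-a_1'+g_1)}+1/N)$.

We have $m(a)\le m(a_1)+a-a_1'$. So (9) and Minkowski's inequality show that this valley raises $\|V_t\|_z$ by at most $z\Lambda(d^{-m(a)}+1/N)$. Summing over the valleys proves the claim.

The expected maximum of $N$ nonnegative variables is at most $N^{1/z}\le e$ times their largest $L^z$ norm. By Lemma 2, a map $F$ drawn at time $a$ therefore satisfies
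$$\mathbb E|F|/N\le\Lambda'(d^{-m(a)}+1/N),\qquad\Lambda'=e(2+\ln N)n_1z\Lambda.\tag{10}$$

*Step 3: the cost in a regular valley.* Here $d^{m(a)}<N$. During tracking, the download fraction is at most $2\Lambda'd^{-g}\le2\Lambda'\rho_{\min}/\delta$. At time $a'-h$ with $1\le h\le g$, it is at most $2\Lambda'd^{-h}$. This is at most $2\Lambda'\rho_{a'-h}/\delta$, by (2) and $\rho_{a'}\ge\delta$.

*Step 4: the final valley.* At its start $a$, collapse to a single map. If $m(a)\ge n_1$, track it forever. By (10), the fraction is at most $2\Lambda'/N\le2\Lambda'\rho_t$.

Otherwise, let $\tau$ be the first time with $\sum_{s=a}^\tau\sqrt{\rho_s}>1/n_1$. By (8) and (10), the expected number of particles is at most $2d\Lambda'N\rho_t$ for all $t\in[a:\tau]$. The first $B$ and last $B$ times of $[a:\tau]$ have total weight at most $2B\sqrt\delta\le1/(2n_1)$. Hence some residue class $\mathcal T$ modulo $2B$ in $[a+B:\tau-B]$ has weight at least $1/(4n_1B)$.

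For each $s\in\mathcal T$, if at least two particles remain at time $s-B$, start a round there. Take the largest $r$ with $\kappa d^r\le\rho_s/\delta$, or $r=0$ if there is none, and take $n=B-r$. Track at all other times.

The move of length $r$ ends at time $s$. At time $s-h$ with $0\le h<r$, its fraction is at most $\kappa d^{r-h}\le\rho_{s-h}/\delta$ by (2). All other steps cost at most the number of particles.

Since $\kappa d^r\ge\rho_s/(d\delta)$, the round at $s$ multiplies $\mathbb E[k-1]$ by at most $1-\sqrt{\rho_s/(d\delta)}/\Lambda$. By the choice of $\delta$, the product of these factors is at most $1/N$. So $\mathbb Ek\le2$ at time $\tau$, and tracking has fraction at most $2\rho_t$ from then on.

In every case the fraction is at most $K\rho_t$ with $K=4d\Lambda'/\delta$. ∎

**Proof of the upper bound in Theorem 3.** Given any scheme, draw $Q_t$ and send each $u$ to a sample of $X_t$ given $Q_t$ and $X_0=u$. By privacy this random map has mean $M_0P^t$, and its range lies in $Q_t$. Conversely, any random map with this mean can be used after idling. Hence $N\rho_t^*$ is the minimum of $\mathbb E|F|$ over such maps, and the minimum is attained because their laws form a polytope.

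Idle until the first time with $\rho_t^*\le N^{-1/2}$, collapse optimally, and then track. Before that time, or always if there is no such time, $\rho_t\le1<\sqrt N\rho_t^*$. From that time on, $\rho_t\le N^{-1/2}\le\sqrt N\rho_t^*$. ∎

## Appendix A. Converse of Theorems 1–3

Fix a scheme and put $h_s=H(X_{s-1}\mid X_s,Q_{[0:s-1]})$, in nats. Then $h_s\le\ln d$. By privacy, the chain rule and Jensen's inequality,
$$\ln N=H(X_0\mid Q_{[0:t]})\le H(X_t\mid Q_t)+\sum_{s=1}^th_s\le\ln(N\rho_t)+\sum_{s=1}^th_s.\tag{11}$$

Call time $s\ge1$ *$J$-quiet* if $\rho_r\le\bar p^{2J}$ for all $r\ge0$ with $s-J\le r<s$. Since $\rho_0=1$ and $\rho_r\ge1/N$, this implies $J<s$ and $\bar p^J\ge N^{-1/2}$.

**Lemma 4.** *If $s$ is $J$-quiet and $J\ge1$, then $h_s\le CJ^c\bar p^J$.*

*Proof.* Put $\theta=\bar p^J$. Generate the chain from i.i.d. letters $I_1,I_2,\dots$, so that $X_t=X_{t-1}I_t$. We show that $I_s$ can be guessed from $(X_s,Q_{[0:s-1]})$ with error probability at most $CJ^c\theta$. Since $X_s$ and $I_s$ determine $X_{s-1}$, Fano's inequality then proves the lemma.

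*Step 1: looking back.* Let $\tau\le J$ be the least $j$ with $p(I_{s-j+1}\cdots I_s)\le\theta$, and put
$$\varphi(y,i,j)=\Pr(X_s=y,\ I_s=i,\ \tau=j\mid Q_{[0:s-1]}).$$
On seeing $X_s=y$, guess the letter of a pair $(i,j)$ that maximizes $\varphi(y,i,j)$. The error probability is at most
$$\sum_{i\ne i'}\ \sum_{j'\le j\le J}\mathbb E\sum_y\min\{\varphi(y,i,j),\varphi(y,i',j')\}.\tag{12}$$

Fix $i\ne i'$ and $j'\le j$. The minimum is concave, so the corresponding term can only increase if we condition on $Q_{[0:s-j]}$ alone. Given these queries, $X_{s-j}$ has a law $\mu$ supported on $Q_{s-j}$. By causality, the next $j$ letters are still i.i.d. and independent of $X_{s-j}$.

The two probabilities thus become $(\mu A)(y)$ and $(\mu A')(y)$. Here $A(x,y)$ sums $p(v)$ over the words $v\in[d]^j$ with $xv=y$ that give $I_s=i$ and $\tau=j$. The matrix $A'$ is defined likewise with $i'$ and $j'$. Both are at most $P^j$ entrywise, so their column sums are at most one.

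*Step 2: the entries are small.* Each word counted in $A$ or $A'$ has a shortest prefix $w$ with $p(w)\le\theta$, and $p(w)>\underline p\theta$. By (P1), at most $CJ^c$ such prefixes lead from a given $x$ to a given source. Sum over that source and over the length of $w$, using double stochasticity for the rest of the word. This shows that all entries of $A$ and $A'$ are at most $\alpha=CJ^c\theta$, where we take $\alpha\ge\theta$.

*Step 3: sampling $\mu$.* Fix a level $\eta>0$ and let
$$Y_\eta=\{y:(\mu A)(y)>\eta,\ (\mu A')(y)>\eta\}.$$
For $\mu(x)>\eta/2$, let the $\xi'(x)$ be independent Poisson variables with means $32\alpha\mu(x)/\eta$. Put $\xi'(x)=0$ otherwise. Let $\xi=\min\{\xi',\bar\xi\}$, where $\bar\xi=\lceil\underline p^{-J}\rceil$.

Take $y\in Y_\eta$. Sources with $\mu(x)\le\eta/2$ contribute at most $\eta/2$ to $(\mu A)(y)$. So $(\xi'A)(y)$ has mean at least $16\alpha$, and its variance is at most $\alpha$ times its mean. By Chebyshev's inequality, it is at least $\theta$ with probability at least $3/4$.

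Truncation preserves this event, because $\bar\xi A(x,y)\ge1$ whenever $A(x,y)>0$. The same argument applies to $A'$. Hence, with probability at least $1/2$,
$$(\xi A)(y)\ge\theta\quad\text{and}\quad(\xi A')(y)\ge\theta.$$

The words counted in $A$ have probability above $\underline p\theta$. So, in the notation of (P2), the first inequality gives $y=z_1i$ with $z_1\in Z_1$. The second gives $y=z_2i'$ with $z_2\in Z_2$. Since $\xi$ is supported on $Q_{s-j}$, taking expectations over $\xi$ in (P2) yields
$$|Y_\eta|\le CJ^3\Bigl(1+\frac{|Q_{s-j}|}{\theta^2N}\Bigr)\sum_x\mathbb E\,\xi(x).$$

*Step 4: integrating.* We have $\sum_y\min\{(\mu A)(y),(\mu A')(y)\}=\int_0^\infty|Y_\eta|\,d\eta$, and
$$\int_0^\infty\sum_x\mathbb E\,\xi(x)\,d\eta\le\sum_x\int_0^{2\mu(x)}\min\Bigl\{\bar\xi,\frac{32\alpha\mu(x)}\eta\Bigr\}\,d\eta\le CJ\alpha.$$
Now average over the queries, using $\mathbb E|Q_{s-j}|\le\theta^2N$. Each of the at most $d^2J^2$ terms of (12) is then at most $CJ^c\theta$. ∎

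Let $J(s)$ be the least $J\ge1$ for which $s$ is not $J$-quiet. Then $J(s)\le C\ln N$ and
$$h_s\le CJ(s)^c\,\bar p^{J(s)}.$$
This is Lemma 4 with $J(s)-1$, and it is trivial when $J(s)=1$.

Each $s$ with $J(s)=J$ has a *witness* $r\in[s-J:s-1]$ with $\bar p^J<\sqrt{\rho_r}$. Each $r$ is a witness for at most $J$ such times. Hence, for every $J_0\ge0$,
$$\sum_{s\le t:\ J(s)>J_0}h_s\le C\sum_{r<t}\ \sum_{\substack{J_0<J\le C\ln N\\ \bar p^J<\sqrt{\rho_r}}}J^c\,\bar p^J.\tag{13}$$

**Proof of Theorem 1(b).** For $J_0=0$, the inner sum in (13) is at most $C\sqrt{\rho_r}\lambda(\rho_r)^c$. Together with (11), this gives (1).

Suppose $N\ge T^{2+\epsilon}$ and a scheme meets the stated bound, so that $\rho_t\le2Bt^{-2-\epsilon}$ for $1\le t\le T$. At $t=T$, the right side of (1) is bounded in terms of $p,\epsilon,B$ only. The left side is at least $\ln(T^2/(2B))$. This is impossible for large $T$. ∎

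**Proof of Theorem 2(b).** Successively remove from each $Q_t$ the sources that are not successors of a member of the already pruned $Q_{t-1}$. This preserves privacy and decodability. So we may assume that $(\rho_t)$ are the fractions of a scheme and satisfy (2).

Now $\bar p=1/d$. The right side of (13), divided by $\ln d$, is at most $\Lambda_1\sum_{r<t}\min\{d^{-J_0},\sqrt{\rho_r}\}$, for a polylogarithmic $\Lambda_1$ that does not depend on $J_0$. Take the least $J_0\ge1$ with $d^{J_0}\ge\Lambda_1\log_dN$, and put
$$K=d^{3J_0},\qquad\hat\rho_r=\min\{1,K\rho_r\},\qquad\Sigma=\sum_{r<t}\sqrt{\hat\rho_r}.$$
The sequence $\hat\rho$ satisfies (2).

The times with $J(s)>J_0$ contribute at most $\Sigma/\log_dN$ to $\sum_{s\le t}h_s/\ln d$. Every other time contributes at most one. If $J(s)\le J_0\le s$, its witness has $\rho_r>d^{-2J_0}$. Then $\rho_{s-J_0}>d^{-3J_0}$ by (2), so $\hat\rho_{s-J_0}=1$. At most $J_0+\Sigma$ times $s\le t$ therefore have $J(s)\le J_0$. By (11),
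$$\log_d\frac1{\rho_t}\le J_0+\Sigma+\frac\Sigma{\log_dN}.$$
If $\Sigma\le\log_dN$, this gives (3) for $\hat\rho$, since $\log_dK\ge J_0+1$. If $\Sigma>\log_dN$, then (3) follows from $\hat\rho_t\ge1/N$. ∎

**Proof of the lower bound in Theorem 3.** Let $n=\lfloor\log_dN\rfloor$. By (4) and Lemma 2, $\rho_t^*\le\Lambda_2d^{-t}$ for $t\le n$, with $\Lambda_2$ polylogarithmic.

Suppose a scheme has $\rho_t\le G_0\rho_t^*$ for all $t$. Theorem 2(b) gives an admissible sequence with $\hat\rho_t\le G_1d^{-t}$ for $t\le n$, where $G_1=G_0K\Lambda_2$. Condition (3) at $t=n$ yields
$$n-\log_dG_1\le\sum_{s\ge0}\min\bigl\{1,\sqrt{G_1d^{-s}}\bigr\}\le\log_dG_1+5.$$
Thus $G_1\ge d^{(n-5)/2}\ge\sqrt N/d^3$. ∎

## Appendix B. Proof of Lemma 3

Label the particles by their initial positions $x\in S$. In the first $n$ moves they walk independently, reaching positions $Z_x$. By assumption, all words in $[d]^r$ are equally likely.

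Let $\Gamma(y,y')$ count the tuples $(v,v',i,i')$ with $v,v'\in\mathcal W^j$, $\{i,i'\}=\{1,2\}$ and $yvi=y'v'i'$. The matrix $\Gamma$ is symmetric with row sums $\Delta=2D^{2j}$, so its operator norm is $\Delta$. Put $\beta=\kappa d^r\Delta$. The choice of $j$ gives
$$2q^2(Dq)^{2j}\le\beta\le2.\tag{14}$$
Form a multigraph on $S\times[d]^r$ by joining $(x,w)$ and $(x',w')$, for $x\ne x'$, by $\Gamma(Z_xw,Z_{x'}w')$ edges. Let $E$ be its edge set. We find a large matching in it and steer the matched particles together.

*Step 1: there are many edges.* Write $\mu_x=P^{n+r}(x,\cdot)=1/N+\eta_x$ and $g=\sum_{x\in S}\mu_x=\kappa+\eta$. By (P3), $\|\eta_x\|_2\le\kappa/8$ and $\|\eta\|_2\le\kappa\sqrt k/8$. Therefore
$$\sum_{x\ne x'}\mu_x\Gamma\mu_{x'}^{\mathsf T}=\frac{k(k-1)\Delta}N+\eta\Gamma\eta^{\mathsf T}-\sum_x\eta_x\Gamma\eta_x^{\mathsf T}\ge\frac{k\kappa\Delta}4.$$
Multiplying by $d^{2r}/2$ gives $\mathbb E|E|\ge kd^r\beta/8$.

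*Step 2: the degrees are small.* Condition on $Z_x$ and put $y=Z_xw$. The degree of $(x,w)$ is the sum over $x'\ne x$ of the independent variables $\sum_{w'}\Gamma(y,Z_{x'}w')$. Each counts pairs of words with different last letters and with probability product $q^{2j}d^{-r}p_1p_2\ge\kappa\underline p^2$. By (P1), each is at most $\Lambda_0=C\lambda(\kappa)^c$, where we take $\Lambda_0\ge1$.

The conditional mean of the degree is at most $\beta g'(y)/\kappa$, where $g'=g\Gamma/\Delta$. Its conditional second moment is thus at most $(\beta g'(y)/\kappa)^2+\Lambda_0\beta g'(y)/\kappa$.

We have $g\le1$, $\sum_yg(y)=k$ and $\|g'-\kappa\|_2^2\le\kappa^2k$. Hence $\sum_yg(y)g'(y)^2\le4\kappa^2k$, and $\sum_yg(y)g'(y)\le2\kappa k$ by Cauchy–Schwarz. It follows that
$$\mathbb E\sum_{(x,w)}\deg(x,w)^2\le kd^r(4\beta^2+2\Lambda_0\beta).$$

*Step 3: a matching.* Order the edges at random and keep each edge that precedes all adjacent edges. An edge is kept with probability at least the reciprocal of the sum of its endpoint degrees. By Cauchy–Schwarz, the size $\nu$ of a maximum matching satisfies
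$$\mathbb E\nu\ge\frac{(\mathbb E|E|)^2}{\mathbb E\sum\deg^2}\ge\frac{kd^r\beta}{640\Lambda_0}.$$

*Step 4: the move of length $r$.* Project a maximum matching onto $S$. This gives a loopless multigraph of maximum degree at most $d^r$. Color its edges properly with $2d^r$ colors, and pick one color uniformly.

For each matched edge $\{(x,w),(x',w')\}$ of that color, assign the word $w$ to $x$ and $w'$ to $x'$. A given word is assigned to a given particle in this way with probability at most $1/(2d^r)$. Unassigned particles can therefore draw their words so that every particle's word is uniform overall. We obtain disjoint pairs of particles, $\nu/(2d^r)$ of them on average, each with a tuple $(v,v',i,i')$ that leads both to one source.

*Step 5: steering.* In each of the next $j$ moves, the two prescribed blocks of a pair both have probability $q$. Couple the two particles so that both follow their blocks with probability $q$. In the last move, let them follow $i$ and $i'$ together with probability $\min\{p_1,p_2\}$.

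Each pair meets with probability at least $\underline pq^j\ge\underline p\sqrt{\kappa d^r}$, and each meeting lowers the number of occupied sources by one. The expected decrease is at least $k\beta\underline p\sqrt{\kappa d^r}/(1280\Lambda_0)$. With (14), this proves the lemma. ∎

## Appendix C. Proof of Proposition 1

Join $x$ to $\sigma_i(x)$ by an edge labelled $i$. We expose edges one at a time, each time asking for $\sigma_i(x)$ or $\sigma_i^{-1}(x)$ at a known vertex $x$. During $m\le N/2$ exposures, each answer is uniform on a set of at least $N/2$ vertices. Call an exposure a *hit* if its answer lies in a target set determined by the past. If the target always has size at most $m_1$, then
$$\Pr(\text{at least }h\text{ hits})\le\binom mh\Bigl(\frac{2m_1}N\Bigr)^h\le\Bigl(\frac{2emm_1}{hN}\Bigr)^h.\tag{15}$$

**Proof of (P1).** Here the target is the set of known vertices. The cycle rank of the exposed graph is then at most the number of hits.

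We start with a standard fact (cf. [15]). Let $R=\lfloor\frac16\log_{2d}N\rfloor$. Exposing all undirected walks of length at most $R$ from one vertex takes $O(N^{1/6})$ exposures. By (15), two hits occur with probability $O(N^{-4/3})$. So with high probability every such neighborhood has at most one cycle. Its universal cover is then a finite tree or a line with finite trees attached. Hence at most two non-backtracking walks of any given length up to $R$ join two given vertices.

A pair $(v,v')$ in (P1) corresponds to a non-backtracking walk from $x$ to $y$ that goes forward along $v$ and then backward along $v'$. Call $p(v)p(v')$ its weight. Its length is at most $C\lambda(\theta)$. If this bound is at most $R$, there are $O(\lambda(\theta))$ such walks. Otherwise $\ln N\le C\lambda(\theta)$, and it suffices to bound the number of walks of weight at least $\underline p^2/N$ by a power of $\ln N$.

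Each such walk splits into two parts of weight at least $\underline p^2/\sqrt N$. Read from $x$ and from $y$ respectively, both parts go forward and then backward. Expose all walks of this shape and weight from $x$ and from $y$. For each choice of the forward and backward lengths the weights sum to at most one, so there are $O(\sqrt N\ln^2N)$ exposures. By (15) and a union bound, with high probability there are at most $\ln^5N$ hits for all $x,y$.

Add the walks from $x$ to $y$ one at a time. After the first, every walk that brings a new edge raises the cycle rank, because it is non-backtracking and both its ends are already present. Each walk has length $O(\ln N)$, so their union has $O(\ln^6N)$ vertices.

Finally, cut each walk into $O(1)$ pieces of length at most $R$. The walk is determined by its length, its cut vertices, and one of at most two choices for each piece. The number of walks is therefore polylogarithmic.

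**Proof of (P2).** Fix $j,J$ and $\xi\ne0$, and put $\chi=|S|/(\theta^2N)$. We expose forward edges in two stages.

First expose all edges leaving $Z_1$. At most $1/(\underline p\theta)$ words of each length have probability at least $\underline p\theta$, so this takes at most $m_1=CJ|S|/\theta$ exposures.

Next put $\xi_0=\xi$. For $0\le l<j$, set the entries of $\xi_l$ below $\theta/(2J)$ to zero, expose the edges leaving the remaining support, and multiply by $P$ to obtain $\xi_{l+1}$. Each remaining support has size at most $2Jk/\theta$. Double stochasticity gives $\xi P^l\le\xi_l+l\theta/(2J)$ entrywise, so all edges leaving $Z_2$ get exposed. The two stages together take at most $m=CJ^2k/\theta$ exposures, where we take $m\ge k$.

Let the target be the set of heads of the first-stage edges exposed so far. Every source counted in (P2) is the head of two distinct exposed edges, at least one from the first stage. The later of the two is a hit.

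If $m>N/2$, the count is at most $m_1\le2mm_1/N\le CJ^3k\chi$, as required. Otherwise $k\le N$, and we apply (15) with $h=\lceil C_0J^3k(1+\chi)\rceil$. For a large constant $C_0$, we have $h\ge2Jk$, and the base $\beta=2emm_1/(hN)$ satisfies
$$\beta\le\frac{\bar p^2}{2e^2}\min\{1,\chi\},\qquad\text{so}\qquad\beta^J\le\frac{\theta^2\chi}{2e^2}\le\frac k{2e^2N}.$$
The failure probability for this $\xi$ is thus at most $(k/(2e^2N))^{2k}$. There are at most $(2eN/k)^k$ vectors with sum $k$. Summing over $\xi$ and $k$ gives $O(1/N)$, and there are only $O(\ln^2N)$ pairs $(j,J)$.

**Proof of (P3).** We use two published results. By Bordenave and Collins [16, Thm. 3], the norm of any fixed polynomial in independent uniform permutation matrices and their inverses, restricted to zero-sum vectors, converges in probability to its norm in the regular representation of the free group. By Haagerup's inequality [17], a combination of reduced words of length $n$ has norm at most $n+1$ times the $\ell^2$ norm of its coefficients in that representation.

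For $P^n$, the limit is therefore at most $(n+1)(\sum_ip_i^2)^{n/2}$. Choose $n_0$ to make this less than $1/2$. ∎
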